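\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of a lower bound on the probability that a binomial
random variable exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the Pelekis--Ramon lower bound on the
probability that a binomial random variable with parameters $n\geq 2$ and
$p\in[\frac1n,1-\frac1n]$ is at least its mean. The proof squares the two tails,
uses only the ratio of consecutive binomial probabilities, and yields a stronger
bound.
\end{abstract}

\noindent\emph{Keywords}: lower bounds; binomial tails; mean absolute deviation;
log-concavity

\section{Prologue, related work and main result}

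Throughout, $X\sim\text{Bin}(n,p)$ means that $X$ counts the successes in $n$
independent trials with success probability $p\in(0,1)$. We write
$\sigma=\sqrt{np(1-p)}$ for its standard deviation and $k=\lfloor np\rfloor$ for
the integer part of its mean. The aim of this note is to simplify the proof of
the following inequality of Pelekis and Ramon \cite{PR}:
\begin{equation}\label{PRbound}
\mathbb{P}[X\geq np]\geq\frac{1}{2\sqrt2}\cdot\frac{\sigma}{1+\sqrt{\sigma^2+1}},
\quad\text{for } n\geq2 \text{ and } \frac1n\leq p\leq1-\frac1n .
\end{equation}
The original proof imports three results. These are the theorem that an integer
mean of a binomial law is also a median (see \cite{Kaas}), the lower bound of
Berend and Kontorovich \cite{Berend} on the mean absolute deviation, and the
hazard rate ordering of binomial laws, which serves to pass to an integer mean.

Other known estimates provide a second route. Sharpening a result of Greenberg
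and Mohri \cite{Greenberg}, Doerr \cite{Doerr} showed that
\begin{equation}\label{quarter}
\mathbb{P}[X>np]\geq\frac14,\quad\text{for } np\geq\ln(4/3).
\end{equation}
Shorter proofs of (\ref{quarter}) were found by Pinelis \cite{Pinelis} and by Ai,
Karagiannis, Ku\v{z}elka and Pelekis \cite{Ai}. Doerr also obtained
\begin{equation}\label{doerr}
\mathbb{P}[X>np]>\frac12-\sqrt{\frac{n}{2\pi k(n-k)}},\quad\text{for } np\geq1 .
\end{equation}
One can deduce (\ref{PRbound}) from (\ref{quarter}) when $\sigma^2\leq8$, and
from (\ref{doerr}) when $\sigma^2>8$. This route requires a proof of
(\ref{quarter}) and, for (\ref{doerr}), both the median theorem and Stirling's
formula with explicit error terms.

Our proof uses none of these results, and treats all values of $n$ and $p$ at
once. We square each of the two tails and compare the result with the mean
absolute deviation, which is a telescoping sum.

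The ingredients have precedents. The use of the mean absolute deviation in this
problem comes from \cite{PR}, and its closed form is due to de Moivre (see
\cite{Diaconis}). The two tail estimates, in Lemma \ref{squares}, are discrete
versions of the classical inequalities
$f(0)\int xf\leq(\int f)^2\leq2f(0)\int xf$ for a decreasing log-concave function
$f$ on $[0,\infty)$. The constant $1+\sqrt2$ to which they lead appears, for
log-concave densities, in \cite[Theorem 15]{Fradelizi}. The argument closest to
ours is the proof of \cite[Theorem 2]{Ai}. It contains our estimate for the upper
tail, derived there from a geometric series, and pairs it with a linear estimate
for the lower tail; the bounds of that theorem are at most $\frac14$. Here we
treat both tails by one squaring argument and combine the outcome with de
Moivre's formula. This gives the following.

\begin{theorem}\label{main}
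Let $n$ be a positive integer, $p\in(0,1)$, $X\sim\text{\rm Bin}(n,p)$ and
$\sigma=\sqrt{np(1-p)}$. Then
\begin{equation}\label{newbound}
\mathbb{P}[X>np]\geq g(\sigma):=
\frac{\sigma}{\sigma+\left(\sqrt2+1/\sigma\right)\sqrt{\sigma^2+1}} .
\end{equation}
If $n\geq2$ and $p\in[\frac1n,1-\frac1n]$, then $g(\sigma)$ is larger than the
right-hand side of (\ref{PRbound}). In particular, (\ref{PRbound}) holds.
\end{theorem}

Dividing its numerator and denominator by $\sigma$ shows that $g$ is increasing,
with limit $1/(1+\sqrt2)\approx0.414$. It exceeds $\frac14$ once
$\sigma^2\geq\frac32$, whereas (\ref{PRbound}) does so only for $\sigma^2>8$. It
remains weaker than (\ref{quarter}) for small variance and than (\ref{doerr}) for
large variance. Section \ref{proofsection} contains the whole proof. In Section
\ref{remarks} we apply the same argument to Poisson random variables and to sums
of independent Bernoulli random variables with unequal means.

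\section{Proof of Theorem \ref{main}}\label{proofsection}

Put $q=1-p$ and $b_j=\mathbb{P}[X=j]$ for $j\in\mathbb{Z}$. From
$b_j=\binom njp^jq^{n-j}$ we have
\begin{equation}\label{ratio}
q(j+1)\,b_{j+1}=p(n-j)\,b_j,\quad\text{for } 0\leq j\leq n .
\end{equation}
Recall that $k=\lfloor np\rfloor$, and set
\[
L=\sum_{j\leq k}b_j,\qquad U=\sum_{j>k}b_j,\qquad
D=\sum_{j>k}(j-np)\,b_j=\sum_{j\leq k}(np-j)\,b_j .
\]
The two expressions for $D$ agree because $\mathbb{E}[X]=np$. Thus $D>0$ is half
the mean absolute deviation, and $U=1-L=\mathbb{P}[X>np]$. We first compare $D$
with the two probabilities next to the mean.

\begin{lemma}\label{moivre}
We have $\sigma^2b_k\leq D\leq(\sigma^2+1)\,b_{k+1}$.
\end{lemma}
\begin{proof}
Since $j-np=qj-p(n-j)$, equation (\ref{ratio}) gives
$(j-np)b_j=qjb_j-q(j+1)b_{j+1}$. Summing over $k<j\leq n$ yields de Moivre's
formula
\[ D=q(k+1)\,b_{k+1}=p(n-k)\,b_k . \]
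As $k\leq np$, we have $q(k+1)\leq\sigma^2+1$ and $p(n-k)\geq\sigma^2$.
\end{proof}

Next we square the tails.

\begin{lemma}\label{squares}
We have $U^2\geq b_{k+1}D$ and $L^2\leq b_k(2D+L)$.
\end{lemma}
\begin{proof}
By (\ref{ratio}), the ratio $b_{j+1}/b_j$ is decreasing in $j\in\{0,\ldots,n\}$.
For $j<k$ it is at least $1$, because then $p(n-j)\geq\sigma^2\geq q(j+1)$. These
two facts give, respectively,
\[
b_{k+1+i}\,b_{k+1+j}\geq b_{k+1}\,b_{k+1+i+j}
\qquad\text{and}\qquad
b_{k-i}\,b_{k-j}\leq b_k\,b_{k-\max\{i,j\}}
\]
for all $i,j\geq0$. Now sum over $i$ and $j$. There are $t+1$ pairs with $i+j=t$,
and $2t+1$ pairs with $\max\{i,j\}=t$. Hence
\[
U^2\geq b_{k+1}\sum_{t\geq0}(t+1)\,b_{k+1+t}\geq b_{k+1}D,
\qquad
L^2\leq b_k\sum_{t\geq0}(2t+1)\,b_{k-t}\leq b_k(2D+L),
\]
where the last step in each chain uses $k\leq np$.
\end{proof}

It remains to eliminate $b_k$, $b_{k+1}$ and $D$.

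\begin{proof}[Proof of Theorem \ref{main}]
Write $\tau=\sqrt{\sigma^2+1}$. The two lemmas give
\[ D\leq\tau U\qquad\text{and}\qquad\sigma^2L^2\leq2D^2+DL . \]
The second inequality says that $x=\sigma L/D$ satisfies $x(x-1/\sigma)\leq2$, so
$x\leq\sqrt2+1/\sigma$. Therefore
\[ \sigma(1-U)=xD\leq\left(\sqrt2+1/\sigma\right)\tau U , \]
which is (\ref{newbound}). If $n\geq2$ and $p\in[\frac1n,1-\frac1n]$, then
$\sigma^2\geq1-\frac1n\geq\frac12$, and so $\tau/\sigma\leq\sqrt3$. Since also
$\sigma<\tau$, the denominator in (\ref{newbound}) satisfies
\[
\sigma+\sqrt2\,\tau+\tau/\sigma<(1+\sqrt2)\,\tau+\sqrt3<2\sqrt2\,(\tau+1),
\]
and the last expression is the denominator in (\ref{PRbound}).
\end{proof}

\section{Concluding remarks}\label{remarks}

Lemma \ref{squares} needs only that the sequence $(b_j)$ is log-concave, and
non-decreasing up to the integer part $k$ of the mean. For any law with these two
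properties, the argument above gives $\mathbb{P}[X>\mathbb{E}[X]]\geq g(s)$
whenever $s>0$ satisfies
\begin{equation}\label{general}
s^2b_k\leq D\leq(s^2+1)\,b_{k+1} .
\end{equation}
For instance, let $X$ be Poisson with mean $\lambda>0$, a case also considered in
\cite{PR}. The relation $(j+1)b_{j+1}=\lambda b_j$ gives both properties, and
telescoping gives $D=(k+1)b_{k+1}=\lambda b_k$. Hence
$\mathbb{P}[X>\lambda]\geq g(\sqrt\lambda)$.

Pelekis and Ramon close their article with the case $X=B_1+\cdots+B_n$, where the
$B_i$ are independent Bernoulli random variables with means $p_i=1-q_i\in(0,1)$.
Their method lacked a sharp lower bound on the mean absolute deviation of such a
sum. The bound $\frac14$ has since been proved under a condition on the $p_i$
(see \cite[Proposition 1]{Ai}). Our argument gives, for all $p_i\in(0,1)$,
\begin{equation}\label{hetero}
\mathbb{P}[X>\mu]\geq g\left(\sqrt{v/2}\right),\quad\text{where }
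\mu=\sum_ip_i\text{ and }v=\sum_ip_iq_i .
\end{equation}
For this extension we quote two classical facts (see \cite{Darroch,Pitman}): the
law of such a sum is log-concave, and it has a mode at $k=\lfloor\mu\rfloor$ or
at $k+1$. It is thus enough to show that $s^2=D/b_k$ is at least $v/2$ and
satisfies the second inequality in (\ref{general}).

Let $c_i(j)=\mathbb{P}[X-B_i=j]$, so that $b_j=q_ic_i(j)+p_ic_i(j-1)$ for every
$i$. Writing $X-\mu=\sum_i(B_i-p_i)$ and conditioning the $i$th term on $B_i$, we
find
\[
D_j:=\mathbb{E}\left[(X-\mu)\mathbf{1}_{\{X>j\}}\right]=\sum_ip_iq_i\,c_i(j).
\]
By its definition, $D_j\leq D_k=D$ for all $j$. Hence
$vb_k\leq D_k+D_{k-1}\leq2D$, that is, $s^2\geq v/2$. Moreover, each $c_i$ is
log-concave, so
\[
c_i(k)\,b_{k+1}-c_i(k+1)\,b_k=p_i\left(c_i(k)^2-c_i(k-1)\,c_i(k+1)\right)\geq0 .
\]
Multiplying by $p_iq_i$ and summing over $i$ gives $D_{k+1}\leq s^2b_{k+1}$.
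Therefore
\[ D=D_{k+1}+(k+1-\mu)\,b_{k+1}\leq(s^2+1)\,b_{k+1}, \]
which proves (\ref{hetero}).

\end{document}
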